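# Accelerating the SMART and EMML algorithms by the choice of relaxation parameters alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— After $k$ steps of the simultaneous multiplicative algebraic reconstruction technique (SMART) or the expectation maximization maximum likelihood (EMML) method, the objective is within $\Lambda/k$ of its minimum, where $\Lambda$ bounds the initial cross-entropy distance to a minimizer. We show that this order can be improved merely by raising the usual correction factors to predetermined powers. For every small $\theta>0$ the error becomes $O((\Lambda/k)(W\Lambda/k)^{1/3-\theta})$, where $W$ bounds a scaling quantity that we call the width of the system. The powers depend only on $k$, $W$ and $\Lambda$. The data need not be consistent, and no momentum, line search or bound on the condition number is used. For the SMART some restriction on the width is necessary. There are consistent systems, of width polynomial in $k$, on which no nonnegative relaxation parameters improve on $(1-o(1))\Lambda/k$, even if they are chosen with full knowledge of the solution.**

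***Index Terms*— relaxation parameters, image reconstruction, cross-entropy, Chebyshev acceleration.**

## I. Introduction

The EMML method [2] and the SMART [3], [4] fit a nonnegative image $x$ to data $y$ by minimizing a cross-entropy distance between $y$ and $Px$. Both converge slowly. In his study of their block-iterative versions, Byrne [1] asked how the parameters should be chosen to make them fast. His answer was to take the relaxation parameter as large as the convergence proof permits. When all the equations form one block, this gives back the original algorithms.

That proof requires each step to bring the iterate closer to every solution. We ask here what can be gained if the requirement is dropped and the parameter may take any positive value at any step.

We obtain two answers. Theorem 3.1 gives predetermined parameters, some of them very large, that improve the error from order $k^{-1}$ to $k^{-4/3+o(1)}$, uniformly over systems of bounded width and bounded initial distance. Theorem 4.1 shows that, for the SMART on systems of unrestricted width, Byrne's choice is optimal in the worst case, including the leading constant.

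The main tool is a nested arrangement of Chebyshev parameters. About $\tau^{1/2}$ steps of this arrangement do the work of $\tau$ ordinary steps, while relative errors in the steps are amplified by only $\tau^{o(1)}$. This tolerance allows it to be used in a nonlinear multiplicative iteration.

For $a,b>0$ the Kullback-Leibler distance is
$$KL(a,b)=a\log\frac ab+b-a,$$
with $KL(0,b)=b$ and $KL(a,0)=+\infty$. For vectors we sum over the entries. With $x_+=\sum_jx_j$, we shall use the standard inequalities
$$KL(x,z)\ge KL(x_+,z_+),\qquad KL(a,b)\ge(\sqrt a-\sqrt b)^2. \tag{1.1}$$
Products and square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants, which may change from line to line.

## II. The relaxed SMART and EMML methods

Let $P$ be an $I\times J$ nonnegative matrix with no zero row or column, and let $y$ be positive. We rescale the unknowns so that every column of $P$ sums to one. Both methods start from a positive vector $x^0$.

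**Relaxed SMART:**
$$x_j^{k+1}=x_j^k\exp\Big(\delta_k\sum_iP_{ij}\log\frac{y_i}{(Px^k)_i}\Big). \tag{2.1}$$

**Relaxed EMML:**
$$x_j^{k+1}=x_j^k\Big(\sum_iP_{ij}\frac{y_i}{(Px^k)_i}\Big)^{\delta_k}. \tag{2.2}$$

The step (2.1) is the one-block case of the BI-SMART in [1]. The step (2.2) is the multiplicative relaxation of Tanaka [6] and Iusem [7]. We use it because the additive relaxation of EMML in [1] can produce negative entries when $\delta_k$ is large.

Put $F(x)=KL(Px,y)$ for the SMART and $F(x)=KL(y,Px)$ for the EMML method, and let $g=\nabla F$. Both steps multiply $x_j$ by $r_j^{\delta_k}$, where $r_j=e^{-g_j}$ or $r_j=1-g_j$, respectively. In either case $r_j\le e^{-g_j}$.

Let $x^*$ be a nonnegative minimizer of $F$, and let $f=F-F(x^*)$. Multiplying $y$ and $x^0$ by a common constant, we assume that $x^*_+=1$. For the EMML method, and for the SMART with consistent data, this just means $y_+=1$. The uniform start $x_j^0=1/J$ then has $KL(x^*,x^0)\le\log J$.

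The following is known [4], [5].

*Theorem 2.1:* A step with $\delta_k=1$ satisfies $f(x^{k+1})\le f(x^k)$ and
$$KL(x^*,x^k)-KL(x^*,x^{k+1})\ge f(x^{k+1}).$$
Hence $k$ such steps give $f(x^k)\le KL(x^*,x^0)/k$.

Let $\bar y=y$ for the EMML method and $\bar y=Px^*$ for the SMART. These vectors are positive, and they coincide in the consistent case. The *width* of the system is
$$\max_i\ \min\Big\{\frac1{\bar y_i},\ \frac{\max_jP_{ij}}{\min_jP_{ij}}\Big\}. \tag{2.3}$$
It is always finite. It is at most $W$ when each equation either carries a fraction at least $1/W$ of $\bar y$ or has entries within a factor $W$ of one another. A bound on the width does not bound $I$, $J$ or the condition number.

Small width does not by itself make the ordinary methods faster. Take $y=(\frac12,\frac12)$ and the two columns $(\frac12\pm\kappa,\frac12\mp\kappa)$, so that the width is at most two. Start with $x^0_+=1$ and $\log(x^0_1/x^0_2)=1$. A step changes this logarithm by $O(\delta_k\kappa^2)$, and $f$ is at least of order $\kappa^2$ while the logarithm exceeds $\frac12$. Taking $\kappa^2$ to be a small multiple of $1/k$, we see that bounded parameters cannot improve the order $1/k$.

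## III. Acceleration by long steps

*Theorem 3.1:* For all $W\ge1$, $\Lambda\ge1$ and $k\ge1$ there are positive parameters $\delta_0,\dots,\delta_{k-1}$, depending only on these three numbers, with the following property. For every system of width at most $W$, consistent or not, and every positive $x^0$ with $KL(x^*,x^0)\le\Lambda$, both (2.1) and (2.2) satisfy
$$f(x^k)\le C_\theta\,\frac\Lambda k\Big(\frac{W\Lambda}k\Big)^{1/3-\theta} \tag{3.1}$$
for every $\theta\in(0,\frac13)$. The constant $C_\theta$ depends only on $\theta$.

The proof rests on a substitute for Theorem 2.1 that holds over a whole cycle of steps. The cycle is constructed in Section V, and the lemma is proved in Section VI.

*Lemma 3.1:* There is an absolute constant $b_0$ with the following property. For each integer $b\ge b_0$, with $\tau=\frac12 4^{b^3}$, there are a number $1\le K\le\exp(Cb^2)$ and a fixed cycle of at most $\tau^{1/2}\exp(Cb^2\log b)$ positive parameters such that the following holds. Suppose that the width is at most $W$, that $x$ is positive, and that
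$$\tau\sqrt{Wf(x)}\le K^{-16}. \tag{3.2}$$
Then the result $x'$ of applying the cycle to $x$ satisfies $f(x')\le f(x)$ and
$$KL(x^*,x)-KL(x^*,x')\ge\frac\tau2f(x)-K^{10}\tau\big(f(x)-f(x')\big). \tag{3.3}$$

**Proof of Theorem 3.1:** Choose $c_0\le1/16$ so that (3.2) holds for $b=b_0$ whenever $Wf(x)\le c_0$. Put $\varepsilon_p=2^{-p}c_0/W$. We begin with $\lceil\Lambda/\varepsilon_0\rceil$ ordinary steps, after which $f\le\varepsilon_0$ and $KL(x^*,x)\le\Lambda$.

In ph$p=0,1,\dots$ we take the largest $b$ for which $\tau\sqrt{W\varepsilon_p}\le K^{-16}$, and repeat its cycle $R_p=\lceil8\Lambda/(\tau\varepsilon_p)\rceil$ times. We call this phase $p$.

Suppose inductively that each phase $p'\le p$ begins with $f\le\varepsilon_{p'}$. Then Lemma 3.1 applies to every cycle of these phases. Over phase $p'$, the last term of (3.3) sums to at most $K^{10}\tau\varepsilon_{p'}\le\sqrt{\varepsilon_{p'}}$. Moreover $\sum_{p'}\sqrt{\varepsilon_{p'}}\le1\le\Lambda$. Summing (3.3) and using the monotonicity of $f$ from cycle to cycle, we find that $R_p\tau f/2\le2\Lambda$ at the end of phase $p$. Thus $f\le\varepsilon_{p+1}$, and the induction continues.

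As $W\varepsilon_p\to0$, the maximality of $b$ gives $\tau=(W\varepsilon_p)^{-1/2+o(1)}$. Phase $p$ therefore takes
$$R_p\,\tau^{1/2+o(1)}=W\Lambda\,(W\varepsilon_p)^{-3/4+o(1)}$$
steps. The same bound holds for the total up to that point, and the $o(1)$ depends only on $p$.

Given $k$, perform as many complete phases as fit, and finish with ordinary steps, which do not increase $f$. Inverting the step count gives $Wf(x^k)\le C_\theta(W\Lambda/k)^{4/3-\theta}$, which is (3.1). If the initial ordinary steps do not fit, then $k\le CW\Lambda$ and (3.1) follows from Theorem 2.1. ∎

The long steps do not change the image that the SMART selects. Suppose that the phases are continued indefinitely. The iterates at the ends of the cycles are bounded, and any cluster point $x^\infty$ minimizes $F$. Every minimizer $u$ has $Pu=Px^\infty$, and $\log(x^k/x^0)$ lies in the range of $P^T$. So $KL(u,x^k)-KL(x^\infty,x^k)$ is independent of $k$, and passing to the limit shows that it is nonnegative. Hence $x^\infty$ is the minimizer of $F$ closest to $x^0$, as it is for the ordinary SMART.

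We now compare Theorem 3.1 with other choices of parameters in the literature.

For linear iterations, Young [8] obtained acceleration from Chebyshev parameters. Lebedev and Finogenov [9] found a stable ordering of them, and Agarwal, Goel and Zhang [10] bounded its amplification of errors by powers of the condition number. We use this ordering within each level of our cycle. The recursive placement of short steps between long ones appears in Kelner *et al.* [11], for objectives with separated scales. Working with a quadratic model where the Hessian is nearly constant is also a familiar idea [12].

For gradient descent on smooth convex functions, the long steps of Altschuler and Parrilo [13] and of Grimmer, Shu and Wang [14] give the exponent $\log_2(1+\sqrt2)\approx1.27$. Those theorems do not cover (2.1) or (2.2). Our larger exponent uses the particular form of $F$. Some such structure is needed, since smoothness relative to the entropy does not by itself permit acceleration [15].

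For (2.2), Iusem [7] proved global convergence with exponents at most one, and local convergence with overrelaxation. Local acceleration by overrelaxation is known for matrix scaling [16], [17]. Momentum variants of the SMART are studied in [18], and the method of Nesterov [19] attains order $k^{-2}$ when the gradient is Lipschitz. These last methods change the iteration. We know of no earlier bound better than order $1/k$, uniform in size and conditioning, for (2.1) or (2.2) themselves.

The constant that our proof gives in (3.1) is very large, so the cycle is not a tuned practical recipe. We do not claim that $4/3$ is the best exponent.

## IV. When relaxation cannot help

Theorem 3.1 improves on Theorem 2.1 when $k$ is large compared with $W\Lambda$. One might hope to remove the dependence on $W$ by a line search, or by parameters learned from data. For the SMART this is impossible.

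*Theorem 4.1:* Let $0<\varepsilon<\frac14$. For every sufficiently large $k$ there are a consistent system with $14k+2$ unknowns, a unique solution $x^*$ and width at most $3k^{10}$, and a positive $x^0$ with $KL(x^*,x^0)=(1+o(1))\log k$, such that the following holds. For all $\delta_0,\dots,\delta_{k-1}\ge0$, the iterates (2.1) satisfy
$$KL(Px^t,y)\ge(1-3\varepsilon)\frac{KL(x^*,x^0)}k,\qquad0\le t\le k. \tag{4.1}$$

The system has two main pixels $h$ and $v$, between which mass moves slowly. It also has $7k$ pairs $(p,p')$ of faint pixels. A long step will make one of the pairs overshoot, and this will suppress $h$.

Put
$$\mu=\frac{1-2\varepsilon}k,\qquad\kappa=\frac1k,\qquad\xi=k^{-8},\qquad R=k^5.$$
The first two entries of $Px$ are
$$(Px)_1=h+(1-\mu)v+\kappa\sum_{\rm pairs}(p+p'),\qquad(Px)_2=\mu v.$$
Each pair has parameters $s$ and $\rho$, and contributes three further entries,
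$$s\,\frac{p+\rho p'}{1+\rho},\qquad s\,\frac{\rho p+p'}{1+\rho},\qquad(1-\kappa-s)(p+p').$$
Let $y=Px^*$, where $x^*$ has $h=1$, $v=1/k$ and $p=p'=\xi$. The start $x^0$ has $h=1/k$, $v=1$, $p=\xi$ and $p'=\xi e^{-u_0}$. There are two types of pairs.

- **Type I:** $\rho=0$, $s=\ell^2/(2k^2)$ and $u_0=R$, for $\ell=1,\dots,k$.
- **Type II:** $\rho=e^{-R}$, $s=1-2\kappa$ and $u_0=\ell R/2$, for $\ell=1,\dots,6k$.

The columns of $P$ sum to one and are linearly independent. Every $y_i$ is at least $k^{-10}/2$. The pairs contribute at most $21/k$ to $KL(x^*,x^0)$, which therefore equals $\log k+o(1)$. We have $x^*_+=1+o(1)$; since (4.1) is homogeneous, we postpone normalization until the end.

For a given pair let $u=\log(p/p')$. A step with parameter $\delta$ replaces $u$ by
$$u^+=u-\delta s\,\frac{1-\rho}{1+\rho}\,\psi(u),\qquad\psi(u)=\log\frac{e^u+\rho}{1+\rho e^u}, \tag{4.2}$$
whatever the other pixels are doing.

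*Lemma 4.1:* Let $k$ be large and $t\le k$. Suppose that $x^t$ has $h\ge1/k$, and $p+p'\le1$ for every pair. Then $\delta_0,\dots,\delta_{t-1}\le1+\varepsilon$.

**Proof:** Let $\sigma=\delta_0+\dots+\delta_{t-1}$. Fix a pair, and put $S=p+p'$ and $\pi=(p,p')/S$. In each of its three equations,
$$\frac{(Px)_i}{y_i}\le\frac S\xi\le\frac{(Px)_1}{\kappa\xi}.$$
Since $g_h=\log((Px)_1/y_1)$ and $y_1\le2$, both pixels of the pair have $g_j\le g_h+10\log k$. This holds at every positive $x$. One step satisfies the identity
$$\log\frac{S^+}S=-\delta\sum_j\pi_jg_j+KL(\pi,\pi^+).$$
It therefore increases $\log(S/h)$ by at least $KL(\pi,\pi^+)-10\delta\log k$. By hypothesis, the total increase over $t$ steps is at most $\log(1/\xi)=8\log k$. So every step has $KL(\pi,\pi^+)\le10(\sigma+1)\log k$.

If $u$ changes sign in a step, then $KL(\pi,\pi^+)\ge\frac12|u^+|-\log2$. Consequently
$$|u^+|\le21(\sigma+1)\log k\quad\text{at every change of sign.} \tag{4.3}$$

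We use the pairs of Type I to bound $\sigma$. Let $\delta$ be the largest parameter, so that $\sigma\le k\delta$. Just before it is used, (4.2) gives $u=Rq(s)$, where $q$ is a polynomial of degree less than $k$ with $q(0)=1$. The Lagrange coefficients expressing $q(0)$ through the $k$ values $q(\ell^2/2k^2)$ have absolute values
$$\prod_{j\le k,\ j\ne\ell}\frac{j^2}{|j^2-\ell^2|}=\frac{2(k!)^2}{(k-\ell)!\,(k+\ell)!}\le2.$$
So some pair has $|u|\ge R/(2k)$. If $\delta\ge4k^2$, then $\delta s\ge2$, and this pair changes sign with $|u^+|\ge\delta k^2/8$. For large $k$ this contradicts (4.3). Hence $\sigma\le4k^3$.

Now consider the pairs of Type II. For them, $\psi$ is odd, $0\le\psi'\le1$ and $|\psi|\le R$. Also $\psi(u)\ge u-\log2$ on $[0,R]$. While the parameters are at most $1+\varepsilon$, the map (4.2) is therefore 1-Lipschitz, fixes zero, and moves no point by more than $2R$. During that time the first pair has $|u|\le R/2$, the last has $u\ge R$, and consecutive pairs differ by at most $R/2$.

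At the first step with $\delta>1+\varepsilon$, some pair thus has $u\in[R/2,R]$. For large $k$ it moves to
$$u^+\le u-(1+\varepsilon/2)(u-\log2)\le1-\varepsilon k^5/4.$$
Since $\sigma\le4k^3$, this contradicts (4.3). ∎

**Proof of Theorem 4.1:** We may suppose that $F(x^t)\le KL(x^*,x^0)/k=o(1)$. By (1.1), we have $(Px^t)_1=1+o(1)$, and the total mass of the pairs is $o(1)$. Hence $h+v=1+o(1)$.

We claim that $h=o(1)$. If $h<1/k$ there is nothing to prove. Otherwise Lemma 4.1 gives $\sigma\le(1+\varepsilon)k$. From $(1-\mu)v\le(Px)_1$ we obtain, at every positive $x$,
$$g_v\le g_h+\mu(\log k+1).$$
Since $\mu\sigma\le1-\varepsilon$, at step $t$ we have
$$\log(h/v)\le-\log k+(1-\varepsilon)(\log k+1),$$
which proves the claim. So $v=1+o(1)$, and the second equation alone gives
$$F(x^t)\ge KL(\mu v,\mu/k)=(1-o(1))\,\mu\log k.$$
All the estimates are uniform in the parameters and in $t$, so (4.1) follows. Dividing $y$, $x^*$ and $x^0$ by $x^*_+$ leaves the width at most $3k^{10}$. ∎

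The example also limits block-iterative methods. Divide each equation into $N$ equal copies and put one copy in each block. With unit weights, a BI-SMART step with parameter $N\delta$ is then (2.1) with parameter $\delta$. Thus (4.1) holds for $k$ block steps, in any order and with any nonnegative relaxation parameters. The rescaled choice in [1] corresponds to $\delta=1$ and attains the upper bound of Theorem 2.1.

We have not proved a counterpart of Theorem 4.1 for (2.2). Nor have we determined the exact power of $k$ at which the width stops acceleration.

## V. The nested Chebyshev cycle

Let $b$ be a large integer, and put
$$B=4^b,\quad m=b^2,\quad n=4bm2^b,\quad A=n+1,\quad T=A^m,$$
$$\tau_\ell=\tfrac12B^\ell,\quad\tau=\tau_m,\quad M=B^{2b},\quad K=11(m+1)^2M^2B^5.$$
We take $b$ large enough that $nm\le B$. The first lemma uses the ordering of [9].

*Lemma 5.1:* There are $\omega_1,\dots,\omega_n\in[1,B]$ such that
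$$\Big|\prod_{a=1}^n(1-\omega_as)\Big|\le(2\tau)^{-2}\quad\text{on }[1/B,1],$$
and every product of consecutive factors is at most $M$ in absolute value on $[0,1]$.

**Proof:** The map $\phi(s)=(B+1-2Bs)/(B-1)$ takes $[1/B,1]$ onto $[-1,1]$. The Chebyshev polynomials satisfy
$$\mathcal T_{2r}-\cos\alpha=2\big(\mathcal T_r-\cos\tfrac\alpha2\big)\big(\mathcal T_r+\cos\tfrac\alpha2\big).$$
Factoring repeatedly, we order the zeros of $\mathcal T_{2^b}\circ\phi$ so that each aligned run of length $2^i$ consists of the zeros of $\mathcal T_{2^i}\circ\phi-c$, for some $|c|\le1$. Let the $\omega_a$ be the reciprocals of these zeros, with the whole list repeated $4bm$ times.

On $[1/B,1]$, the product over an aligned run is at most $2/(\phi(0)-1)<B$ in absolute value. The product over a full period is at most $1/\mathcal T_{2^b}(\phi(0))\le\frac12$, which gives the first claim. Any consecutive run splits into full periods and at most $2b$ shorter aligned runs. On $[0,1/B]$ all the factors lie in $[0,1]$. This gives the second claim. ∎

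The steps of the cycle are numbered $t=1,\dots,T-1$. Write $t$ in base $A$, with position $\ell$ corresponding to $A^{\ell-1}$. If the lowest nonzero digit is $a$, in position $\ell$, we say that $t$ has *level* $\ell$.

**The cycle:**
$$\delta_t=\tau_{\ell-1}\,\omega_a. \tag{5.1}$$

Since $T\le(5b^3)^m\sqrt{2\tau}$, the length of the cycle and the size of $K$ are as stated in Lemma 3.1.

For such a step put $\lambda_t=\tau_\ell$, so that $\frac12\le\delta_t\le\lambda_t$. Put $a_t=B^{-\nu(t)}$, where $\nu(t)$ is the number of nonzero digits of $t$. The weight $a_t$ will measure how far step $t$ can move. We also set $\lambda_T=\tau$, $a_T=1$ and $\sigma_t=\sum_{u<t}\delta_u$.

If $A^i\le t<A^{i+1}$, then
$$\lambda_t\le B^2\tau_ia_t. \tag{5.2}$$
For $t<T$ this follows from $\nu(t)\le i+2-\ell$, and for $t=T$ it is immediate. Also $\sigma_t\ge\tau_i/B$ when $t\ge2$. Therefore
$$\sum_{t<T}a_t\le\Big(1+\frac nB\Big)^m\le3,\qquad\lambda_t\le K\tau a_t,\qquad\frac{\delta_t}{\sigma_t}\le Ka_t\quad(2\le t<T). \tag{5.3}$$

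For $0\le u<t\le T$ let
$$q_{u,t}(s)=\prod_{u<v<t}(1-\delta_vs).$$

*Lemma 5.2:* Suppose that $t-u\ge A^i$, that $A^i$ divides $u$ or $t$, and that no step strictly between them has level above $i+1$. Then
$$(1+\tau_is)\,|q_{u,t}(s)|\le2M,\qquad0\le s\le2.$$
Moreover $|q_{0,T}|\le\frac12$ on $[1/\tau,2]$, and $\sigma_T\ge\tau/2$.

**Proof:** If $s\le1/\tau_i$, the factors of level at most $i$ lie in $[0,1]$. Those of level $i+1$ come from consecutive $\omega_a$. So $|q_{u,t}(s)|\le M$.

Otherwise $1/\tau_r\le s\le1/\tau_{r-1}$ for some $1\le r\le i$. Factors of level below $r$ lie in $[0,1]$. The steps of level above $r$ each contribute at most $2\tau$, and they divide the interval into stretches. All but at most one of these stretches contain the full list of $n$ steps of level $r$. The number of full stretches is at least one, and at least the number of dividing steps. Lemma 5.1 gives $|q_{u,t}(s)|\le M/(2\tau)$, which suffices.

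For $q_{0,T}$ all the stretches are full, so the factor $M$ is absent. Finally, $\frac12\ge q_{0,T}(1/\tau)\ge1-\sigma_T/\tau$. ∎

We come now to the stability of the cycle. Let $H$ be symmetric with spectrum in $[0,2]$, let $G$ be a vector, and put
$$\Phi(z)=\langle G,z\rangle+\tfrac12\langle z,Hz\rangle,\qquad E_0=\langle G,(H+\tau^{-1})^{-1}G\rangle.$$
Starting from $z_1=0$, consider the perturbed iteration
$$z_{t+1}=z_t-\delta_tL_t+w_t,\qquad L_t=G+Hz_t. \tag{5.4}$$

*Lemma 5.3:* Let $Z\ge\sqrt{\tau E_0}$ and $1\le t\le T$. If $\|w_u\|\le\beta a_u$ for $1\le u<t$, then
$$\lambda_t\|L_t\|\le K(Z+\beta)a_t. \tag{5.5}$$
If $t=T$, then also
$$\Phi(z_T)\le-\tfrac14E_0+K^2\beta(Z+\beta)/\tau. \tag{5.6}$$

**Proof:** We have
$$L_t=q_{0,t}(H)G+\sum_{1\le u<t}Hq_{u,t}(H)w_u.$$
Lemma 5.2 and (5.2) give
$$\lambda_t(s+\tau^{-1})|q_{0,t}(s)|\le2MB^2a_t. \tag{5.7}$$
Since $\|(H+\tau^{-1})^{-1}G\|\le Z$, the first term contributes at most $KZa_t$ to the left side of (5.5).

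For $1\le u<t$, let $h$ be the highest position in which the digits of $u$ and $t$ differ; thus $h=m+1$ if $t=T$. Obtain $v$ from $t$ by setting its digits below position $h$ to zero, so that $u<v\le t$. Choose $i$ with $A^i\le v-u<A^{i+1}$. Then $i\le h-1$, the number $A^i$ divides $v$, and no multiple of $A^{i+1}$ lies strictly between $u$ and $v$. By Lemma 5.2,
$$(1+\tau_hs)|q_{u,v}(s)|\le2MB^{h-i}.$$
If $v<t$, then $q_{u,t}=q_{u,v}\,(1-\delta_vs)\,q_{0,t-v}$. Here $\delta_v\le\tau_h$, $\lambda_{t-v}=\lambda_t$ and $a_{t-v}=a_t/a_v$. Using (5.7), we find
$$\lambda_ts|q_{u,t}(s)|\le4M^2B^{h-i+2}a_t/a_v. \tag{5.8}$$
This also holds when $v=t$.

Now fix $h$ and $i$. Each corresponding $u$ agrees with $v$ above position $h$. Its digits in positions $i+2,\dots,h-1$ all equal $n$, because $v-A^{i+1}<u<v$. Summing over the remaining digits gives
$$\sum_ua_u\le(Ba_v)\,B^{-(h-i-2)}(1+n/B)^m\le e\,a_vB^{3-(h-i)}.$$
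Multiplying by (5.8) cancels the factor $B^{h-i}$. There are at most $(m+1)^2$ choices of $(h,i)$, so (5.5) follows.

Let $z^\circ$ be the final iterate when all the $w_u$ vanish, and write $q=q_{0,T}$. On $[0,1/\tau]$ the polynomial $q$ is nonnegative and convex, so $q(s)\le1-\tau s/2$ there. Together with Lemma 5.2, this shows that the polynomial $\chi(s)=(1-q(s)^2)/s$ is at least $\frac12(s+\tau^{-1})^{-1}$ on $[0,2]$. Hence
$$\Phi(z^\circ)=-\tfrac12\langle G,\chi(H)G\rangle\le-\tfrac14E_0.$$
By Lemma 5.2 and (5.3), the vector $z_T-z^\circ=\sum_uq_{u,T}(H)w_u$ has norm at most $6M\beta\le K\beta$. Convexity gives $\Phi(z_T)\le\Phi(z^\circ)+\langle L_T,z_T-z^\circ\rangle$, and (5.6) follows from (5.5). ∎

## VI. Proof of Lemma 3.1

We first collect estimates for $F$ near a point at which $f$ is small. We then show that the relaxed algorithms have the form (5.4).

Let $g^*=g(x^*)$, so that $g^*\ge0$ and $\langle g^*,x^*\rangle=0$. Put $Q=P$ for the SMART and $Q_{ij}=P_{ij}y_i/(Px^*)_i$ for the EMML method. Then $Qx^*=\bar y$ and $\bar y_+=1$. The column sums of $Q$ are at most one, with equality where $x_j^*>0$. Direct calculation gives, for the two methods respectively,
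$$f(x)=KL(Qx,\bar y)+\langle g^*,x\rangle,\qquad f(x)=KL(\bar y,Qx)+\langle g^*,x\rangle. \tag{6.1}$$

Fix a positive $x$. Let $c_i=1$ for the SMART and $c_i=\bar y_i/(Qx)_i$ for the EMML method. For a displacement $\Delta$, write $d_i=(Q\Delta)_i/(Qx)_i$ and
$$|\Delta|_x^2=\langle\Delta,\nabla^2F(x)\Delta\rangle=\sum_ic_i(Qx)_id_i^2.$$

*Lemma 6.1:* Let the width be at most $W$, and suppose that $f=f(x)$ satisfies $Wf\le1/16$. Then:

(a) $Q_{ij}\le2W\min\{\bar y_i,(Qx)_i\}$ and $\|g(x)-g^*\|_\infty\le4\sqrt{Wf}$;

(b) $|\Delta|_x^2\le2\|\Delta/\sqrt x\|^2$ and $|\Delta|_x\le2\sqrt W\|\Delta\|_1$;

(c) $\langle g(x)-g^*,\Delta\rangle^2\le Cf\,\big(|\Delta|_x^2+Wf\|\Delta/\sqrt x\|^2\big)$;

(d) if every $|d_i|\le\frac12$, then $\|g(x+\Delta)-g(x)\|_\infty\le4\sqrt W|\Delta|_x$ and
$$\big\|\sqrt x\,\big(g(x+\Delta)-g(x)-\nabla^2F(x)\Delta\big)\big\|\le3\sqrt W|\Delta|_x^2.$$

**Proof:** Let $m_i=\min\{\bar y_i,(Qx)_i\}$ and $h_i=|\sqrt{(Qx)_i}-\sqrt{\bar y_i}|$. By (1.1) and (6.1), we have $\sum_ih_i^2\le f$ and $x_+\ge\frac12$.

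(a) If $\bar y_i\ge1/W$, then $(Qx)_i\ge\bar y_i/2$, and we use $Q_{ij}\le1$. Otherwise the entries of row $i$ are within a factor $W$ of one another, and $m_i\ge\frac12\min_jQ_{ij}$. This proves the first inequality.

Next, $g(x)-g^*=Q^T\psi$, where $\psi_i=\log((Qx)_i/\bar y_i)$ or $\psi_i=1-\bar y_i/(Qx)_i$. In both cases
$$|\psi_i|\le2h_i/\sqrt{m_i}+h_i^2/m_i.$$
Since $\sum_iQ_{ij}h_i^2/m_i\le2Wf$, the Cauchy-Schwarz inequality gives $|(Q^T\psi)_j|\le2\sqrt{2Wf}+2Wf\le4\sqrt{Wf}$.

(b) The sum $\sum_iQ_{ij}c_i$ equals $1$ or $1-g_j(x)$, so it is at most two by (a). The first inequality follows by Cauchy-Schwarz in each row. For the second, multiply $\max_i|d_i|\le2W\|\Delta\|_1$ by $\sum_ic_i(Qx)_i|d_i|\le2\|\Delta\|_1$.

(c) The rows with $(Qx)_i/\bar y_i\in[\frac14,4]$ contribute at most $C\sqrt f\,|\Delta|_x$ to $|\langle\psi,Q\Delta\rangle|$, by Cauchy-Schwarz. In each remaining row we have $|\psi_i|\le3h_i^2/m_i$, and $(Qx)_i|\psi_i|$ is at most $C$ times the corresponding KL term in (6.1). Let $e_j=\sum_iQ_{ij}|\psi_i|$, summed over these rows. Then $e_j\le6Wf$ and $\sum_jx_je_j\le Cf$. So $\|\sqrt x\,e\|^2\le CWf^2$, and (c) follows.

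(d) The change in $g_j$ is $\sum_iQ_{ij}c_i\varphi(d_i)$, with $\varphi(d)=\log(1+d)$ or $\varphi(d)=d/(1+d)$. For $|d|\le\frac12$ we have $|\varphi(d)|\le2|d|$ and $|\varphi(d)-d|\le2d^2$. Also $\sum_iQ_{ij}c_id_i^2\le2W|\Delta|_x^2$, and Cauchy-Schwarz gives the first bound. The remainder $e$ satisfies $|e_j|\le4W|\Delta|_x^2$ and $\sum_jx_j|e_j|\le2|\Delta|_x^2$, which gives the second. ∎

From now on assume (3.2). We choose $b_0$ so large that $K$ exceeds the finitely many absolute constants needed below. The iterates within the cycle are $x^1=x,\dots,x^T=x'$. The letters $f$ and $g$ without an argument refer to $x$.

Call pixel $j$ *fast* if $g_j>K^{-7}/\tau$, and *slow* otherwise. Lemma 6.1(a) shows that:

- slow pixels have $|g_j|\le K^{-7}/\tau$ and $g_j^*\le2K^{-7}/\tau$;
- fast pixels have $g_j\le2g_j^*$.

For consistent data $g^*=0$, and there are no fast pixels.

Let $G$ and $H$ be the restrictions to the slow pixels of $\sqrt x\,g$ and $\operatorname{diag}(\sqrt x)\nabla^2F(x)\operatorname{diag}(\sqrt x)$. By Lemma 6.1(b), the spectrum of $H$ lies in $[0,2]$. With $E_0$ and $\Phi$ as in Section V, put
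$$\mu=\sum_{\rm fast}x_j,\qquad D=\sum_{\rm fast}x_jg_j,\qquad E=E_0+K^{-8}D,\qquad Z=\sqrt{\tau E}.$$

By (6.1), we have $D\le2f$ and $\tau\sum_{\rm slow}x_j(g_j^*)^2\le f$. The number $E_0$ is the supremum of $\langle G,z\rangle^2/(\langle z,Hz\rangle+\|z\|^2/\tau)$. Since $Wf\le1/\tau$, Lemma 6.1(c) now gives $E\le Cf$. Using $\mu\le K^7\tau D$ and (3.2), we obtain
$$\sqrt WZ\le\tau\sqrt{WE}\le CK^{-16},\qquad W\mu\le K^{-1},\qquad W\mu^2\le2K^{-10}E. \tag{6.2}$$

Write $x^t=x+\sqrt x\,v_t+\Delta_t$, with $v_t$ supported on the slow pixels and $\Delta_t$ on the fast ones. Let $\bar x^t=x+\sqrt x\,v_t$. We account for the effect of the fast pixels on the slow ones by setting
$$\zeta_t=(H+\tau^{-1})^{-1}\big(\sqrt x\,\nabla^2F(x)\Delta_t\big)_{\rm slow},\qquad z_t=v_t+\zeta_t.$$
By Cauchy-Schwarz, $\langle\zeta_t,(H+\tau^{-1})\zeta_t\rangle\le\langle\zeta_t,H\zeta_t\rangle^{1/2}|\Delta_t|_x$. Therefore
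$$\langle\zeta_t,H\zeta_t\rangle+\|\zeta_t\|^2/\tau\le|\Delta_t|_x^2\le4W\|\Delta_t\|_1^2. \tag{6.3}$$
By linearity the same holds for the increments of $\zeta_t$ and $\Delta_t$. We now define $L_t$ and $w_t$ by (5.4).

*Lemma 6.2:* For $1\le t\le T$, and for $\tilde x=x^t$ or $\tilde x=\bar x^t$,
$$\lambda_t\|g(\tilde x)-g\|_\infty\le K^{-8}a_t. \tag{6.4}$$
For $1\le t<T$,
$$\|w_t\|\le K^{-3}Za_t. \tag{6.5}$$

**Proof:** Assume both statements for all indices $u<t$.

For a slow pixel, (5.3) gives $\delta_u|g_j(x^u)|\le2K^{-6}a_u$, so $x_j^t/x_j=1+O(K^{-6})$. For a fast pixel, $r_j\le e^{-g_j}$ gives
$$x_j^t\le x_j\exp(3K^{-8}-\sigma_tg_j)\le2x_j. \tag{6.6}$$
Thus $\|\Delta_t\|_1\le\mu$. By (6.2), Lemma 6.1(d) applies to both $x^t-x$ and $\bar x^t-x$, and the quantities in (6.3) are at most $CK^{-10}E$.

Lemma 5.3 gives $\lambda_u\|L_u\|\le2KZa_u$ for $u\le t$. Summing the steps (5.4), we get
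$$\|z_t\|,\ \|v_t\|\le CKZ,\qquad\|\zeta_t\|\le CK^{-5}Z. \tag{6.7}$$
For every $z$,
$$|\langle G,z\rangle|\le E_0+\tfrac14\big(\langle z,Hz\rangle+\|z\|^2/\tau\big). \tag{6.8}$$
Apply this in the identity $\langle z_t,Hz_t\rangle=\langle z_t,L_t\rangle-\langle z_t,G\rangle$, and note that $E\le KZ^2a_t/\lambda_t$ by (5.3). We find $\langle z_t,Hz_t\rangle\le CK^3Z^2a_t/\lambda_t$. With (6.3), this yields
$$|\tilde x-x|_x^2\le CK^3Z^2a_t/\lambda_t. \tag{6.9}$$
By Lemma 6.1(d), (5.3) and (6.2),
$$\lambda_t\|g(\tilde x)-g\|_\infty\le CK^2\tau\sqrt{WE}\,a_t\le K^{-8}a_t.$$
This proves (6.4).

Now let $t<T$. On the slow pixels,
$$\sqrt x\,g(x^t)=L_t+\zeta_t/\tau+e_t,\qquad\|e_t\|\le3\sqrt W|x^t-x|_x^2.$$
Each entry of $v_{t+1}-v_t$ equals the corresponding entry of $-\delta_t\sqrt x\,g(x^t)$, multiplied by $1+O(K^{-6})$. By (5.3), (6.2), (6.7) and (6.9),
$$\|v_{t+1}-v_t+\delta_tL_t\|\le C\big(K^{-5}+K^{-4}+K^{-13}\big)Za_t.$$

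On a fast pixel, $\delta_t\ge\frac12$ and $\delta_tg_j(x^t)\ge-K^{-8}$. For either algorithm it follows that $|r_j^{\delta_t}-1|\le2\delta_t|g_j(x^t)|$. For $t\ge2$, (6.6) and (5.3) then give
$$|x_j^{t+1}-x_j^t|\le4x_je^{-\sigma_tg_j}(\delta_tg_j+a_t)\le CKa_tx_j.$$
The final bound also holds for $t=1$, when the change is at most $x_j=Ba_1x_j$. So $\|\zeta_{t+1}-\zeta_t\|\le CK^{-4}Za_t$, by (6.2) and (6.3). Adding the estimates for $v$ and $\zeta$ proves (6.5). ∎

*Lemma 6.3:* We have $f(x)-f(x')\ge E/5$. Also $f(\bar x^t)\ge f(x)-CK^2E$ for $1\le t\le T$.

**Proof:** Integrating Lemma 6.1(d) along the segment from $x$ to $\bar x^t$ gives
$$|f(\bar x^t)-f(x)-\Phi(v_t)|\le\sqrt W\|v_t\|\langle v_t,Hv_t\rangle\le CK^{-15}\langle v_t,Hv_t\rangle. \tag{6.10}$$
With (6.7) and (6.8), this proves the second assertion.

At $t=T$, the right side of (6.10) is at most $CK^{-12}E$, by (6.9). Moreover, by (5.6) and (6.5),
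$$\Phi(v_T)=\Phi(z_T)-\langle L_T,\zeta_T\rangle+\tfrac12\langle\zeta_T,H\zeta_T\rangle\le-\tfrac14E_0+CE/K.$$
For a fast pixel, (6.4) gives $g_j(x')\ge g_j/2$. Since $\sigma_T\ge\tau/2$, (6.6) gives $x_j'\le(1-K^{-7}/4)x_j$. By convexity,
$$f(x')-f(\bar x^T)\le\langle g(x'),\Delta_T\rangle\le-K^{-7}D/8\le-K^{-8}D/4.$$
Altogether, $f(x)-f(x')\ge E/4-CE/K\ge E/5$. ∎

It remains to prove (3.3). At every positive vector $u$,
$$\sum_jx_j^*\log r_j(u)\ge f(u)-\langle u,g(u)\rangle.$$
For the SMART this is the convexity of $F$. For the EMML method, $r_j(u)=\sum_iQ_{ij}\bar y_i/(Qu)_i$. Concavity of the logarithm bounds the left side below by $\sum_i\bar y_i\log(\bar y_i/(Qu)_i)$, which equals the right side.

Put $\eta_{tj}=\delta_tg_j(x^t)$. Using $r_j\le e^{-g_j}$ once more, we obtain
$$KL(x^*,x^t)-KL(x^*,x^{t+1})\ge\delta_tf(x^t)-\sum_jx_j^t\big(e^{-\eta_{tj}}-1+\eta_{tj}\big). \tag{6.11}$$
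Since $\eta_{tj}\ge-1$, the last bracket is at most $\min\{\eta_{tj}^2,|\eta_{tj}|\}$.

We sum (6.11) over the cycle. The slow pixels contribute at most
$$C\sum_t\|v_{t+1}-v_t\|^2\le CK^2\tau E$$
to the subtracted term. For a fast pixel, (5.3) and (6.4) give $\sum_t\delta_t|g_j(x^t)|\le6K\tau g_j$, and the same holds with $\bar x^t$ in place of $x^t$. By (6.6), the fast pixels therefore contribute at most $CK\tau D$.

Convexity and Lemma 6.3 give
$$f(x^t)\ge f(x)-CK^2E-\sum_{\rm fast}x_j|g_j(\bar x^t)|.$$
Since $\tau/2\le\sigma_T\le3K\tau$ and $D\le K^8E$, we conclude that
$$KL(x^*,x)-KL(x^*,x')\ge\frac\tau2f(x)-CK^9\tau E.$$
By Lemma 6.3, $E\le5(f(x)-f(x'))$. This gives (3.3) and completes the proof of Lemma 3.1. ∎
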